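# On ultimate boundedness under directional forgetting: a short proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives a short proof of the ultimate boundedness theorem of Ogri, Satharasi, Qureshi, Volle, and Kamalapurkar for sparsity-promoting adaptive control with directional forgetting. The ultimate bound is unchanged, and no hypothesis is added. The plant is control-affine, with a right-invertible input matrix and a bounded approximation error, and the feedback gain dominates the initial uncertainty. The regressor is finitely exciting at first, and is afterwards confined to a fixed subspace on which it is persistently exciting. The proof subtracts an exponentially weighted Gramian from the memory regressor and shows that the difference satisfies a Lyapunov matrix inequality. This one inequality gives uniform positive definiteness of the memory regressor and a strict Lyapunov function for the excited part of the residual. It replaces both the Schur complement analysis and the appeal to exponential stability theory in the original proof, and all constants are explicit.

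## I. Introduction

Parameter convergence in classical adaptive control is tied to persistent excitation (PE) of the regressor [2]. Memory regressor extension (MRE), which goes back to [3], integrates past data into a matrix called the memory regressor (MR). Directional forgetting discounts the MR only along directions in which new data arrive, so information collected during a period of finite excitation (FE) can be retained. The mechanism was developed in [4], applied to concurrent learning in [5], and extended to matrix regressors in discrete time in [6].

Ogri et al. [1] combine directional forgetting with an $\ell_1$-regularized update law and allow a persistent function approximation error. Their main result [1, Theorem 4] bounds the tracking and parameter errors ultimately, under a gain condition and under FE followed by PE on a fixed subspace. The difficulty lies in two facts: the MR stays uniformly positive definite, and the approximation error stored in memory, called the residual, stays bounded.

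These facts have separate proofs in [1]. For the first, the MR is partitioned into blocks. The excited block, its Schur complement, and an off-diagonal multiplier are estimated in turn and recombined through a block factorization. For the second, a change of coordinates leads to a Lyapunov function whose derivative is only semidefinite, and exponential stability is obtained by reference to arguments similar to [2, Theorem 2.5.1]. The subsequent paper [7] follows the same proof of positive definiteness for a regularized forgetting term. It controls the residual by the integral of the squared disturbance, which handles finitely many parameter jumps but not a persistent approximation error.

This paper derives both facts from one matrix inequality (Lemma 1) and uses it to prove [1, Theorem 4] without invoking any lemma of [1] or any stability theorem for PE systems. As in [1], the theorem concerns closed-loop solutions along which the excitation conditions hold. Local existence of solutions is a separate question and is not treated here (see Remark 2).

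Making a Lyapunov function strict by means of an integral of the exciting signal is an established idea [8]–[11]. So is the use of an inverse information matrix as a Lyapunov weight, which appears for the residual in [1] and [7]. From [1] we also keep the trace and window estimates of its Lemma 2, the upper eigenvalue estimate, the integration of the decaying cross term, and the closed-loop Lyapunov functions. All of these steps are proved below. The contribution is the choice of the matrix $M$ in (11) and the inequality (12) that it satisfies.

## II. Problem Formulation

This section recalls the setting of [1]. Norms are Euclidean or induced Euclidean, and relations involving derivatives hold almost everywhere.

### A. Plant and Controller

The plant is $\dot x=f(x)+g(x)u$ with $x\in\mathbb R^n$, and the dictionary is $Y:\mathbb R^n\to\mathbb R^{n\times p}$. The maps $f$, $g$, and $Y$ are locally Lipschitz.

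**Assumption 1.** On a compact set $\mathbb X$, the matrix $g$ has a locally Lipschitz right inverse $g^+$, and $f=Y\theta+\epsilon$ with $\theta$ constant, $\|\theta\|\le r_\theta$, and $\|\epsilon\|\le\bar\epsilon$. The reference $x_d$ is continuously differentiable with bounded derivative, and $\bar x_d:=\sup_{t\ge t_0}\|x_d(t)\|<\infty$.

Sparsity of $\theta$, also assumed in [1], is not needed. Put $e:=x-x_d$ and $\tilde\theta:=\theta-\hat\theta$, where $\hat\theta$ is the parameter estimate. Let $K=K^\top\succ0$ and $k:=\lambda_{\min}(K)$. While $x\in\mathbb X$, the input $u=g^+(x)(\dot x_d-Y(x)\hat\theta-Ke)$ gives

$$
\dot e=-Ke+Y(x)\tilde\theta+\epsilon(x).\tag{1}
$$

### B. Variable-Rate Directional Forgetting

Fix a window length $\Delta_t>0$. For $t\ge t_0+\Delta_t$, let

$$
Y_f(t):=\int_{t-\Delta_t}^tY(x)\,ds,\qquad d_f(t):=\int_{t-\Delta_t}^t\epsilon(x)\,ds,\qquad u_f(t):=x(t)-x(t-\Delta_t)-\int_{t-\Delta_t}^tg(x)u\,ds,
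$$

and set all three to zero at earlier times. Then $u_f=Y_f\theta+d_f$. Write $S:=Y_f^\top Y_f$. The symmetric MR $\mathcal Y$ and the vector $\mathcal U$ start from zero at $t_0$ and obey

$$
\dot{\mathcal Y}=S+L\mathcal Y,\qquad \dot{\mathcal U}=Y_f^\top u_f+L\,\mathcal U,\qquad L:=-b\,\mathcal YS.\tag{2}
$$

Forgetting begins at a time $t_1>t_0$. Specifically, $b:=\beta/\operatorname{tr}(S\mathcal Y)$ if $t>t_1$ and $Y_f\ne0$, and $b:=0$ otherwise.

The rate $\beta$ in [1] is the larger of two saturated ramps, one in $\lambda_{\min}(\mathcal Y)$ and one in $\lambda_{\max}(\mathcal Y)$. We use only that, for positive constants $\beta_{\max}$ and $\bar y_2$,

$$
0\le\beta\le\beta_{\max},\qquad \beta=\beta_{\max}\ \text{ whenever }\ \lambda_{\max}(\mathcal Y)\ge\bar y_2.\tag{3}
$$

By (2), the residual $\mathcal E:=\mathcal U-\mathcal Y\theta$ satisfies

$$
\dot{\mathcal E}=L\mathcal E+Y_f^\top d_f,\qquad \mathcal E(t_0)=0.\tag{4}
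$$

### C. Sparse MRE Update Law

Let $k_\theta,\lambda,\varepsilon>0$, and let $\Gamma\succ0$ be diagonal. The estimate evolves according to

$$
\dot{\hat\theta}=\operatorname{Proj}(\hat\theta,\psi)-k_\theta\lambda\Gamma\sigma,\qquad \psi:=\Gamma Y(x)^\top e+k_\theta\Gamma(\mathcal U-\mathcal Y\hat\theta).\tag{5}
$$

Here $\sigma_i=\operatorname{sgn}\hat\theta_i$ if $\hat\theta_i\neq0$, and $\sigma_i$ is any element of $[-1,1]$ otherwise. For a ball, the smooth projection of [12, Appendix E] is

$$
\operatorname{Proj}(\hat\theta,\psi)=\psi-\chi(\hat\theta)\,\frac{\max\{\hat\theta^\top\psi,0\}}{\hat\theta^\top\Gamma\hat\theta}\,\Gamma\hat\theta .
$$

The continuous cutoff $\chi\in[0,1]$ equals one for $\|\hat\theta\|\ge r_\theta+\varepsilon$. It equals zero for $\|\hat\theta\|\le r_\theta$, where the correction term is omitted. Since $\tilde\theta^\top\hat\theta\le0$ whenever $\|\hat\theta\|\ge r_\theta$, this formula gives

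$$
\tilde\theta^\top\Gamma^{-1}\operatorname{Proj}(\hat\theta,\psi)\ge\tilde\theta^\top\Gamma^{-1}\psi,\qquad\text{and}\qquad \hat\theta^\top\operatorname{Proj}(\hat\theta,\psi)\le0\ \text{ if }\ \|\hat\theta\|\ge r_\theta+\varepsilon.\tag{6}
$$

A *solution* on $[t_0,\tau)$, with $\tau\le\infty$, is a locally absolutely continuous tuple $(x,\hat\theta,\mathcal Y,\mathcal U)$ that satisfies the closed-loop equations almost everywhere. The following excitation conditions are [1, Assumptions 6 and 7]. When $\tau<\infty$, they are imposed only on times and windows contained in $[t_0,\tau)$.

**Assumption 2.** There are constants $\gamma,\alpha,T>0$ and a subspace $\phi\subseteq\mathbb R^p$, with orthogonal projector $\Pi$, such that

$$
\int_{t_0}^{t_1}S\,ds\succeq\gamma I,\qquad\text{and for all }t\ge t_1,\qquad Y_f(t)=Y_f(t)\Pi,\quad \int_t^{t+T}S\,ds\succeq\alpha\Pi.\tag{7}
$$

We use the following *barrier principle* three times. Suppose that $h$ is locally absolutely continuous, starts at or below $h_0$, and satisfies $\dot h\le0$ at almost every time at which $h>h_0$. Then $h\le h_0$ throughout, because $\max\{h,h_0\}$ is nonincreasing.

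## III. Bounds on the Memory Signals

Throughout this section, $t_1<\tau\le\infty$, relations (2)–(4) and Assumption 2 hold on $[t_0,\tau)$, and $\|Y_f\|\le\bar y_f$ and $\|d_f\|\le\bar d$ there. Define

$$
\mu:=\tfrac12e^{-2\beta_{\max}T}\min\{\gamma,\alpha\},\qquad \bar y:=\max\Big\{\bar y_2,\ (t_1-t_0)\bar y_f^2,\ \frac{p\,\bar y_f^2}{\beta_{\max}}\Big\},\qquad c_0:=(t_1-t_0)\bar y_f .
$$

Since $L=0$ during the accumulation phase,

$$
0\preceq\mathcal Y\preceq\bar yI\ \text{ and }\ \|\mathcal E\|\le c_0\bar d\ \text{ on }[t_0,t_1],\qquad \mathcal Y(t_1)\succeq\gamma I.\tag{8}
$$

### A. A Lyapunov Matrix Inequality

For $t\ge t_1$, introduce the Gramian

$$
G(t):=\frac\gamma2e^{-2\beta_{\max}(t-t_1)}\Pi+\frac12\int_{t_1}^te^{-2\beta_{\max}(t-s)}S(s)\,ds .\tag{9}
$$

It satisfies

$$
\dot G=\tfrac12S-2\beta_{\max}G,\qquad G\succeq\mu\Pi.\tag{10}
$$

The lower bound comes from the first term of (9) when $t\le t_1+T$, and from the integral over $[t-T,t]$ otherwise. The proof is built on the matrix

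$$
M:=\mathcal Y-G-\tfrac\gamma2(I-\Pi).\tag{11}
$$

Note that $M\preceq\mathcal Y$ and $M(t_1)=\mathcal Y(t_1)-\frac\gamma2I\succeq\frac\gamma2I$.

**Lemma 1.** On $[t_1,\tau)$, the matrix $M$ is positive definite and

$$
\dot M-LM-ML^\top\succeq\tfrac12S+\beta_{\max}\mu\,\Pi.\tag{12}
$$

*Proof.* Since $(I-\Pi)S=0$, we have $\mathcal YS=(M+G)S$. Hence $L=-b(M+G)S$ and $\dot{\mathcal Y}=S-b(M+G)S(M+G)$. The mixed terms $MSG$ and $GSM$ cancel in the left side of (12), and (10) gives

$$
\dot M-LM-ML^\top=\tfrac12S+2\beta_{\max}G-b\,GSG+b\,MSM.\tag{13}
$$

Let $[t_1,t^*)\subseteq[t_1,\tau)$ be the largest interval on which $M\succ0$. On this interval, $\mathcal Y\succ G\succeq0$, so $b\ge0$ and $bMSM\succeq0$. The inequality $G^{1/2}SG^{1/2}\preceq\operatorname{tr}(SG)I$ yields

$$
b\,GSG\preceq b\operatorname{tr}(SG)\,G\preceq b\operatorname{tr}(S\mathcal Y)\,G\preceq\beta_{\max}G .
$$

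Together with (13) and $G\succeq\mu\Pi$, this proves (12) on $[t_1,t^*)$. In particular, $\dot M\succeq LM+ML^\top$ there, so

$$
\frac{d}{dt}\log\det M=\operatorname{tr}(M^{-1}\dot M)\ge2\operatorname{tr}L=-2b\operatorname{tr}(S\mathcal Y)\ge-2\beta_{\max}.
$$

Thus $M$ cannot become singular in finite time, and $t^*=\tau$. ∎

### B. Eigenvalue Bounds on the Memory Regressor

**Theorem 1.** Under the hypotheses of this section, $\mu I\preceq\mathcal Y\preceq\bar yI$ on $[t_1,\tau)$.

*Proof.* Lemma 1 and (10) give $\mathcal Y\succeq G+\frac\gamma2(I-\Pi)\succeq\mu I$.

The function $\ell:=\lambda_{\max}(\mathcal Y)$ is locally absolutely continuous, because $\lambda_{\max}$ is Lipschitz. Take $t>t_1$ at which $\dot\ell$ exists and (2) holds, and let $v$ be a unit eigenvector of $\mathcal Y(t)$ for $\ell(t)$. The nonnegative function $s\mapsto\ell(s)-v^\top\mathcal Y(s)v$ vanishes at $t$, so its derivative there is zero. Therefore

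$$
\dot\ell=v^\top\dot{\mathcal Y}v=\|Y_fv\|^2\,(1-b\ell^2).
$$

If $\ell>\bar y$ and $Y_f\ne0$, then (3) and $\operatorname{tr}(S\mathcal Y)\le\ell\,p\,\bar y_f^2$ give $b\ell^2\ge1$. So $\dot\ell\le0$ whenever $\ell>\bar y$, and the upper bound follows from (8) and the barrier principle. ∎

### C. Boundedness of the Residual

Define

$$
c:=\frac{\beta_{\max}\mu}{\bar y},\qquad c_1:=\sqrt{2\bar y\Big(\frac{c_0^2}{\gamma}+\frac1c\Big)},\qquad c_2:=\bar y\sqrt{\frac{2\bar y}{\gamma}},\qquad c_{\mathcal E}:=c_0+c_1+\frac{2\beta_{\max}c_1c_2}{\mu c}.
$$

**Theorem 2.** Under the hypotheses of this section, $\|\mathcal E\|\le c_{\mathcal E}\bar d$ on $[t_0,\tau)$.

*Proof.* By (8), only $t\ge t_1$ needs attention. If $\phi=\{0\}$, then $\mathcal E$ is constant after $t_1$. Otherwise, let the columns of $U_1$ be an orthonormal basis of $\phi$. For any solution $w$ of $\dot w=Lw+Y_f^\top d$ with $\|d\|\le\delta$, set

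$$
\eta:=U_1(U_1^\top MU_1)^{-1}U_1^\top w,\qquad W:=w^\top\eta=\eta^\top M\eta .
$$

Then $\Pi\eta=\eta$ and $\Pi M\eta=\Pi w$. Since $L=L\Pi$, it follows that $Lw=LM\eta$. Differentiating $W$ and applying (12),

$$
\begin{aligned}
\dot W&=2\eta^\top\dot w-\eta^\top\dot M\eta
=2(Y_f\eta)^\top d-\eta^\top(\dot M-LM-ML^\top)\eta\\
&\le2\delta\|Y_f\eta\|-\tfrac12\|Y_f\eta\|^2-\beta_{\max}\mu\|\eta\|^2
\le2\delta^2-cW,
\end{aligned}
$$

where the last step uses $M\preceq\bar yI$. The bounds $M\preceq\bar yI$ and $M(t_1)\succeq\frac\gamma2I$ also give $\|\Pi w\|^2\le\bar yW$ and $W(t_1)\le\frac2\gamma\|w(t_1)\|^2$. Integration yields

$$
\|\Pi w(t)\|^2\le\frac{2\bar y}{\gamma}e^{-c(t-t_1)}\|w(t_1)\|^2+\frac{2\bar y}{c}\delta^2.\tag{14}
$$

We apply (14) twice. By (4), we may take $w=\mathcal E$ and $\delta=\bar d$. For a unit vector $\nu\perp\phi$, we have $S\nu=0$, so by (2) we may also take $w=\mathcal Y\nu$ and $\delta=0$. This gives

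$$
\|\Pi\mathcal E(t)\|\le c_1\bar d,\qquad \|\Pi\mathcal Y(t)\nu\|\le c_2e^{-c(t-t_1)/2}.
$$

Finally, $\mathcal Y\succeq\mu I$ implies $\|bS\|\le b\operatorname{tr}S\le\beta_{\max}/\mu$. Using $Y_f\nu=0$ and $S=\Pi S\Pi$ in (4),

$$
|\nu^\top\dot{\mathcal E}|=\big|(\Pi\mathcal Y\nu)^\top(bS)(\Pi\mathcal E)\big|\le\frac{\beta_{\max}c_1c_2\,\bar d}{\mu}\,e^{-c(t-t_1)/2}.
$$

Integrating from $t_1$ and taking the supremum over $\nu$ gives $\|(I-\Pi)\mathcal E\|\le(c_{\mathcal E}-c_1)\bar d$. Adding the bound on $\Pi\mathcal E$ completes the proof. ∎

**Remark 1.** With $G$ omitted from (11), the right side of (13) would be $S+bMSM$. This matrix may be singular on $\phi$ at every instant, which is why the analysis in [1] needs a separate exponential stability argument. Subtracting $G$ gains $2\beta_{\max}G$, and the trace normalization limits the accompanying loss $bGSG$ to half of that gain.

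## IV. Stability Analysis

As in [1], let $r_e>0$ be such that $\mathbb X$ contains the closed ball of radius $r_e+\bar x_d$ about the origin. Let $\bar Y$ bound $\|Y\|$ on that ball, and put $\bar\Delta:=(2r_\theta+\varepsilon)\bar Y+\bar\epsilon$. The initial and gain conditions of [1, Theorem 4] are

$$
\|\hat\theta(t_0)\|\le r_\theta+\varepsilon,\qquad \|e(t_0)\|<r_e,\qquad \bar\Delta/k<r_e.\tag{15}
$$

**Lemma 2.** Under Assumption 1 and (15), every solution on $[t_0,\tau)$ satisfies

$$
\|\hat\theta\|\le r_\theta+\varepsilon,\qquad \|e\|\le\max\{\|e(t_0)\|,\bar\Delta/k\}<r_e .
$$

Consequently, $x\in\mathbb X$, $\|Y_f\|\le\Delta_t\bar Y$, and $\|d_f\|\le\Delta_t\bar\epsilon$.

*Proof.* Because $\Gamma$ is diagonal, $\hat\theta^\top\Gamma\sigma=\sum_i\Gamma_{ii}|\hat\theta_i|\ge0$. By (5) and (6), $\hat\theta^\top\dot{\hat\theta}\le0$ whenever $\|\hat\theta\|>r_\theta+\varepsilon$. The barrier principle gives the first bound, and hence $\|\tilde\theta\|\le2r_\theta+\varepsilon$.

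On the largest initial interval on which $\|e\|<r_e$, equation (1) gives $e^\top\dot e\le-\|e\|(k\|e\|-\bar\Delta)$. The barrier principle gives the second bound on that interval. Since this bound is strictly below $r_e$, continuity forces the interval to be $[t_0,\tau)$. The remaining claims follow from $\|x\|\le r_e+\bar x_d$ and the definitions of the filters. ∎

From now on, the constants of Section III are evaluated with $\bar y_f=\Delta_t\bar Y$ and $\bar d=\Delta_t\bar\epsilon$. Put $z:=[e^\top,\tilde\theta^\top]^\top$ and

$$
\underline v(r):=\tfrac12\min\{1,\lambda_{\min}(\Gamma^{-1})\}\,r^2,\qquad \bar v(r):=\tfrac12\max\{1,\lambda_{\max}(\Gamma^{-1})\}\,r^2 .
$$

**Theorem 3** (Ogri et al. [1, Theorem 4], with explicit memory bounds). Let Assumption 1 and (15) hold, and consider any solution on $[t_0,\infty)$ along which Assumption 2 holds. Then

$$
\mathcal Y(t)\succeq\mu I\ \text{ for all }t\ge t_1,\qquad \bar{\mathcal E}:=\sup_{t\ge t_0}\|\mathcal E(t)\|\le c_{\mathcal E}\Delta_t\bar\epsilon<\infty .
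$$

Moreover, for every $\underline y>0$ such that $\mathcal Y\succeq\underline yI$ on $[t_1,\infty)$,

$$
\limsup_{t\to\infty}\|z(t)\|\le\underline v^{-1}\Big(\bar v\big(\sqrt{\iota/\kappa}\big)\Big),\tag{16}
$$

where

$$
\kappa:=\min\Big\{\frac k2,\frac{k_\theta\underline y}2\Big\},\qquad \iota:=\frac{\bar\epsilon^2}{2k}+\frac{k_\theta(\bar{\mathcal E}+\lambda\sqrt p)^2}{2\underline y}.
$$

*Proof.* By Lemma 2, Theorems 1 and 2 apply with $\tau=\infty$. They give the first two claims.

The function $V:=\frac12\|e\|^2+\frac12\tilde\theta^\top\Gamma^{-1}\tilde\theta$ is locally absolutely continuous along the solution, and $\underline v(\|z\|)\le V\le\bar v(\|z\|)$. Differentiate $V$ using (1), (5), (6), and $\mathcal U-\mathcal Y\hat\theta=\mathcal Y\tilde\theta+\mathcal E$. The terms $e^\top Y(x)\tilde\theta$ cancel. Since $\|\sigma\|\le\sqrt p$, for almost all $t\ge t_1$,

$$
\begin{aligned}
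\dot V&\le-e^\top Ke+e^\top\epsilon(x)-k_\theta\tilde\theta^\top(\mathcal Y\tilde\theta+\mathcal E-\lambda\sigma)\\
&\le-k\|e\|^2+\bar\epsilon\|e\|-k_\theta\underline y\|\tilde\theta\|^2+k_\theta(\bar{\mathcal E}+\lambda\sqrt p)\|\tilde\theta\|\\
&\le-\kappa\|z\|^2+\iota\ \le\ -\frac{\kappa}{\bar v(1)}V+\iota,
\end{aligned}
$$

where the third step is Young's inequality. Integration gives $\limsup_{t\to\infty}V\le\bar v(1)\,\iota/\kappa=\bar v(\sqrt{\iota/\kappa})$, and (16) follows from $\underline v(\|z\|)\le V$. ∎

Because (16) holds for every valid lower bound $\underline y$, it holds in particular for the constant constructed in [1].

**Remark 2.** The excitation assumptions in [1] are posed for a regressor defined on $[t_0,\infty)$, which is the setting of Theorem 3. The estimates above also exclude finite escape. Suppose that Assumptions 1 and 2 and (15) hold for a solution on $[t_0,\tau)$ with $\tau<\infty$. Lemma 2 and Theorems 1 and 2 bound $x$, $\hat\theta$, $\mathcal Y$, $\mathcal U$, $Y_f$, $u_f$, and $L$ independently of $\tau$. If $\tau\le t_1$, direct integration as in (8) replaces the two theorems. The derivative of the solution is therefore bounded, and the solution has a limit at $\tau$. At this limit, (15) still holds, and $\mathcal Y\succeq\mu I$ if $\tau>t_1$. These are the a priori bounds that [1] combines with a cited local existence theorem to continue solutions. We do not re-examine that existence step, and our estimates do not require continuity of the forgetting term at $Y_f=0$.

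## V. Conclusion

The ultimate bound of [1] has been proved under its original excitation and gain conditions. The argument rests on inequality (12) for the MR minus an exponentially weighted Gramian. A determinant estimate turns this inequality into the lower bound on the MR, and a quadratic form turns it into the decay estimate (14) that controls the residual. The residual bound is explicit and linear in the approximation error.

Like the original result, the proof requires the regressor to lie exactly in a fixed subspace after the initial interval. Regressors that only approach such a subspace are not covered.
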